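# APPROXIMATING RADEMACHER PENALTIES OF MARGIN CLASSIFIERS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

A Rademacher penalty is defined through empirical risk minimization with random labels, which for a bounded loss is a nonconvex problem. We show that this minimization can be bypassed for the margin (ramp) loss over any symmetric convex class on which linear functionals can be maximized efficiently. For every sample of size $n$, a randomized polynomial time algorithm returns an upper bound on the penalty, averaged over the signs. The bound exceeds the larger of the penalty and $1/n$ by a factor $O(\log^2 n)$, and by a factor $O(\log n)$ for kernel machines. In the latter case the exponent is optimal: unless $\mathrm{NP}\subset\mathrm{BPP}$, the factor $(\log n)^{1-\varepsilon}$ cannot be achieved. The algorithm rests on a structure theorem. Up to the same factors, the penalty equals the best bound obtained by splitting the sample into groups and combining, on each group, a dimension bound with the contraction inequality. If either the symmetry of the class or the randomness of the labels is dropped, approximation within $n^{1-\varepsilon}$ is NP-hard. We also derive oracle inequalities for the computable penalties.

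Index Terms: Rademacher Penalty, Structural Risk Minimization, Margin, Convex Class, K-convexity, Hardness of Approximation

**1. Margin losses and the cost of their Rademacher penalties.** Let $(X,Y)$ be a random couple in $S\times\{-1,1\}$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of it. A function $f:S\to\mathbb R$ predicts $Y$ by the sign of $f(X)$. With the *margin loss* $\ell(u):=\min\{1,(1-u)_+\}$, put

$$Q(f):=\mathbb E\,\ell(Yf(X)),\qquad Q_n(f):=n^{-1}\sum_{i=1}^n\ell(Y_if(X_i)).$$

The probability of misclassification is at most $Q(f)$. We consider pointwise bounded classes $\mathcal F$ that are convex and symmetric ($\mathcal F=-\mathcal F$), under the usual measurability conventions. Kernel machines, voting classifiers and linear rules with a norm constraint have this form. A margin $\delta$ other than 1 corresponds to the class $\mathcal F/\delta$.

The ideal complexity penalty is the expectation of $\Delta_n(\mathcal F):=\sup_{f\in\mathcal F}|Q_n(f)-Q(f)|$. Koltchinskii (2001) and Bartlett, Boucheron and Lugosi (2002) proposed to estimate it with the help of independent random signs $r_1,\dots,r_n$. We use the version of their penalty that is averaged over the signs:

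$$R_n(\mathcal F):=\mathbb E_r\sup_{f\in\mathcal F}n^{-1}\sum_{i=1}^n r_i\,\ell(Y_if(X_i)).$$

Apply the symmetrization inequalities (Koltchinskii (2001), Lemma 2.5) to the functions $1-\ell(yf(x))$, one of which is zero. This gives

$$\tfrac14\,\mathbb E\Delta_n(\mathcal F)\le \mathbb ER_n(\mathcal F)\le 2\,\mathbb E\Delta_n(\mathcal F)+n^{-1/2}. \tag{1.1}$$

So the penalty has the right size for every class and every distribution.

The difficulty is to compute it. Koltchinskii (2001) observed that the supremum is an empirical risk minimization problem with random labels, and singled this out as an obstacle to using the method. A heuristic optimizer bounds the supremum from below, whereas a valid penalty must bound it from above. Exact optimization is unavailable, since minimizing the number of errors or margin errors of a linear rule is NP-hard even approximately (Ben-David and Simon (2000), Guruswami and Raghavendra (2009)).

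One therefore usually replaces the penalty by an upper bound. If $\mathcal F$ spans a space of dimension $k$, VC theory gives $R_n(\mathcal F)\le C\sqrt{k/n}$. The contraction inequality gives

$$R_n(\mathcal F)\le\mathbb E_r\sup_{f\in\mathcal F}n^{-1}\sum_{i=1}^nr_if(X_i), \tag{1.2}$$

which requires only linear optimization (Koltchinskii and Panchenko (2002), Bartlett and Mendelson (2002)). For Euclidean margins, Sabato, Srebro and Tishby (2013) combined the two arguments by separating the leading eigendirections of the data from the others. They proved matching sample complexity lower bounds for a family of sub-Gaussian product distributions.

On a general sample, all three bounds can be wrong by a power of $n$. Take $X_i=e_i$ for $i\le\sqrt n$ and $X_i=e_0$ for the other $i$, where the $e_i$ are orthonormal, and let $\mathcal F$ consist of the linear functions of norm at most $\sqrt n$. Then $R_n(\mathcal F)\le2n^{-1/2}$. The bound (1.2) is of order 1, and the other two are of order at least $n^{-1/4}$. More recent work includes margin bounds that are tight in the worst case (Høgsgaard (2026)) and computable refitting bounds for the squared loss (Wainwright (2025)). These do not determine $R_n(\mathcal F)$ on a given sample.

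We show that linear optimization over $\mathcal F$ suffices to compute a number $\hat R$ such that, for every sample and with high probability,

$$R_n(\mathcal F)\le\hat R\le C\kappa\log(en)\,\big(R_n(\mathcal F)\vee n^{-1}\big). \tag{1.3}$$

Here $\kappa$ is the K-convexity constant of the class. It equals 1 for kernel machines and never exceeds $C\log(en)$. We also show that, unless $\mathrm{NP}\subset\mathrm{BPP}$, the factor $\log(en)$ cannot be replaced by $(\log n)^{1-\varepsilon}$, even when $\kappa=1$. This determines the approximability of the penalty for kernel machines up to a factor $(\log n)^{o(1)}$. For arbitrary symmetric convex classes, the gap between $\log n$ and $\log^2n$ remains open.

Several ingredients have precedents. The splitting into a low dimensional part and a small part is the one used by Sabato, Srebro and Tishby (2013). Reweighting sample points to expose either a low dimensional subset or a well spread configuration is in the spirit of Forster (2002) and Hardt and Moitra (2013). Dadush, Nikolov, Talwar and Tomczak-Jaegermann (2018) used convex programs with Gaussian norms, together with K-convexity, to approximate vector balancing constants. Our lower bound is a Gaussian rounding argument of the kind used by Goemans and Williamson (1995).

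Section 2 contains the structure theorem. Section 3 describes the algorithm and states its guarantees, the oracle inequalities and the hardness results. These are proved in Sections 4 and 5.

**2. Two-sided bounds for symmetric convex classes.** The letters $C,c$ denote positive universal constants that may change from line to line. We write $|x|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $M_i$ for the $i$th row of a matrix $M$. Let $r$ be a vector of independent random signs and $g$ a standard Gaussian vector. For a bounded set $T$ in a coordinate space, let

$$R(T):=\mathbb E\sup_{x\in T}\langle r,x\rangle,\qquad W(T):=\mathbb E\sup_{x\in T}\langle g,x\rangle .$$

In this section $K\subset\mathbb R^n$ is compact, convex and symmetric, and $\|\cdot\|_K$ is its gauge. In applications, $K$ is the closure of $\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}$. The restriction of $K$ to a set $A$ of coordinates is denoted by $K_A$.

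Call $\varphi=(\varphi_1,\dots,\varphi_n)$ *admissible* if each $\varphi_i:\mathbb R\to[-1,1]$ is nondecreasing and 1-Lipschitz, and $\bar\varphi_i(u):=\varphi_i(u)-\varphi_i(-u)$ satisfies

$$\bar\varphi_i(u)-\bar\varphi_i(v)\ge(u-v)/2,\qquad -1\le v\le u\le1 .$$

We let $\varphi$ act on vectors coordinatewise. The truncation $\tau(u):=\max\{-1,\min\{1,u\}\}$ and the function $\tanh$ are admissible. So is $\varphi_i(u):=Y_i(1-\ell(Y_iu))$, for which

$$\bar\varphi_i=\tau,\qquad R_n(\mathcal F)=n^{-1}R(\varphi(K)). \tag{2.1}$$

The *K-convexity constant* $\kappa=\kappa(K)$ is the smallest number $\kappa\ge1$ with the following property: for every square integrable $F:\mathbb R^n\to\operatorname{span}K$, the matrix $M:=\mathbb EF(g)g^T$ satisfies

$$\mathbb E\|Mg\|_K^2\le\kappa^2\,\mathbb E\|F(g)\|_K^2. \tag{2.2}$$

For an ellipsoid, $\kappa=1$ by Bessel's inequality. For every $K$, we have $\kappa\le C\log(en)$ (Pisier (1989), Chapter 2). For a linear image of the unit ball of $L_p$ or of the Schatten class $S_p$, $1<p<\infty$, it is bounded in terms of $p$ alone (Pisier (1982)).

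We compare $R(\varphi(K))$ with two quantities. The first is

$$\Lambda(K):=\inf\sum_j\Big[\sqrt{\operatorname{card}(A_j)\dim E_j}+W(T_j)\Big].$$

The infimum is over all partitions $\{A_j\}$ of $\{1,\dots,n\}$, linear subspaces $E_j\subset\mathbb R^{A_j}$ and bounded sets $T_j\subset\mathbb R^{A_j}$ such that $K_{A_j}\subset E_j+T_j$. The second is

$$\Gamma(K):=\sup\Big\{\sum_{i=1}^n\frac{(M_{ii})_+}{|M_i|\vee1}:\ M\in\mathbb R^{n\times n},\ \mathbb E\|Mg\|_K^2\le1\Big\}.$$

Note that $\Gamma(K)\le n$.

**2.1. Theorem.** *For every compact convex symmetric $K\subset\mathbb R^n$ and every admissible $\varphi$,*

$$c\,\Gamma(K)\le R(\varphi(K))\le C_1\Lambda(K), \tag{2.3}$$

*where $C_1$ is a universal constant, and*

$$\Lambda(K)\le C\kappa(K)\,\Gamma(K)\log\frac{en}{\Gamma(K)\vee1}. \tag{2.4}$$

We use the following standard facts. See Ledoux and Talagrand (1991) for (a)–(c) and Talagrand (2014), Chapter 2, for (d).

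(a) *Contraction.* If maps $a,b:K\to\mathbb R^n$ satisfy $|a_i(x)-a_i(x')|\le|b_i(x)-b_i(x')|$ for all $i,x,x'$, then $R(a(K))\le R(b(K))$.

(b) $R(T)\le CW(T)$, and $W(HT)\le\|H\|\,W(T)$ for every linear map $H$.

(c) The $L_1$, $L_2$ and $L_4$ norms of a seminorm of $r$, or of $g$, are equivalent up to universal constants.

(d) *Majorizing measure theorem.* Up to universal constants, $W(T)$ equals

$$\inf\ \sup_{x\in T}\sum_{s\ge0}2^{s/2}\operatorname{dist}(x,T_s),$$

where the infimum is over sequences of subsets of the ambient space with $\operatorname{card}(T_0)=1$ and $\operatorname{card}(T_s)\le2^{2^s}$.

The first two lemmas give (2.3).

**2.2. Lemma.** *Let $E\subset\mathbb R^m$ be a subspace of dimension $k$, let $T\subset\mathbb R^m$ be bounded, and let $\varphi$ be admissible. Then*

$$R(\varphi(E+T))\le C\big(\sqrt{km}+W(T)\big).$$

Proof. For $k=0$, use (a) and (b). Let $k\ge1$ and fix $v\in\mathbb R^m$. By monotonicity, the condition $\varphi_i(x_i+v_i)>t$ is equivalent to $x_i>\theta(i,t)$ for some $\theta(i,t)\in[-\infty,\infty]$. Hence the subgraphs of the functions $i\mapsto\varphi_i(x_i+v_i)$, $x\in E$, have VC-dimension at most $k$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), for $0<\epsilon<1$ the set $\varphi(E+v)$ has an $\epsilon\sqrt m$-net of cardinality at most $(2/\epsilon)^{C_0k}$, where $C_0\ge1$ is universal.

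By (d), choose sets $T_s$ with

$$\sup_{u\in T}\sum_s2^{s/2}\operatorname{dist}(u,T_s)\le CW(T).$$

Let $s_0$ be the least integer with $2^{s_0}\ge2C_0k$, and put $\epsilon_s:=2^{1-2^s/(C_0k)}$. For $s\le s_0$, let $V_s:=\{0\}$. For $s\ge s_0$, let $V_{s+1}$ be the union, over $v\in T_s$, of the $\epsilon_s\sqrt m$-nets of $\varphi(E+v)$. Each net has at most $2^{2^s}$ points, so $\operatorname{card}(V_{s+1})\le2^{2^{s+1}}$.

Let $y=\varphi(x+u)$ with $x\in E$ and $u\in T$. Then $|y|\le\sqrt m$. Since $\varphi$ is 1-Lipschitz,

$$\operatorname{dist}(y,V_{s+1})\le\operatorname{dist}(u,T_s)+\epsilon_s\sqrt m,\qquad s\ge s_0 .$$

Also $\sum_{s\ge s_0}2^{s/2}\epsilon_s\le C2^{s_0/2}\le C\sqrt k$. Therefore

$$\sum_{s\ge0}2^{s/2}\operatorname{dist}(y,V_s)\le C\big(\sqrt{km}+W(T)\big),$$

and the claim follows from (d) and (b). □

**2.3. Lemma.** *For every admissible $\varphi$, we have $\Gamma(K)\le CR(\varphi(K))$.*

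Proof. Admissibility gives $|\tau(u)-\tau(v)|\le2|\bar\varphi_i(u)-\bar\varphi_i(v)|$ for all real $u,v$. By (a) and the symmetry of $K$,

$$R(\tau(K))\le2R(\bar\varphi(K))\le4R(\varphi(K)).$$

It is thus enough to treat $\varphi=\tau$.

Let $\mathbb E\|Mg\|_K^2\le1$, let $J:=\{i:M_{ii}>0\}$, and realize the signs as $r_i=\operatorname{sign}g_i$. For $i\in J$, write $(Mg)_i=|M_i|\xi$. Then $\xi$ is standard normal and has correlation $\theta:=M_{ii}/|M_i|\in(0,1]$ with $g_i$. The function $\mathbb E(r_i\mid\xi)$ is odd and nondecreasing in $\xi$, and it is at least $c\theta$ for $\xi\ge1$. Hence

$$\mathbb E\,r_i\,\tau((Mg)_i)\ge c\,\theta\,(|M_i|\wedge1)=c\,\frac{M_{ii}}{|M_i|\vee1}. \tag{2.5}$$

The vector $Mg$ need not belong to $K$. To deal with this, put

$$S_t:=\sup_{x\in K}\sum_{i\in J}r_i\tau(tx_i),\qquad t\ge1 .$$

This is a seminorm of $r$. Since $\tau(tu)=\tau(t\tau(u))$, facts (a) and (c) give $(\mathbb ES_t^2)^{1/2}\le CtR(\tau(K))$. Fact (c) also gives $\mathbb P\{\|Mg\|_K>t\}\le Ct^{-4}$. Now

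$$\sum_{i\in J}r_i\tau((Mg)_i)\le S_1+\sum_{s\ge1}S_{2^s}\,I\{\|Mg\|_K>2^{s-1}\}.$$

By the Cauchy–Schwarz inequality, the right side has expectation at most $CR(\tau(K))\sum_{s\ge0}2^s2^{-2s}$. Comparison with (2.5) completes the proof. □

To connect $\Lambda$ with $\Gamma$, we introduce a convex set of certificates. Let $A\subset\{1,\dots,n\}$ have $m\ge1$ elements, and let $0<\lambda\le1$. Denote by $\mathcal D(A,\lambda)$ the set of pairs $(d,Z)\in[0,1]^n\times\mathbb R^{n\times n}$ such that

$$d_i=0\quad(i\notin A),\qquad |Z_i-d_ie_i|\le\lambda d_i\quad(1\le i\le n), \tag{2.6}$$

$$\sum_{i\in A}(1-d_i)\le m/4. \tag{2.7}$$

Define a seminorm on matrices by

$$\omega(Z):=\mathbb E\sup_{x\in K}\langle x,Zg\rangle=W(Z^TK).$$

The weights $d_i$ allow some of the points to be set aside, and $\lambda$ controls the dimension that may be spent on the others.

**2.4. Lemma.** *Let $(d,Z)\in\mathcal D(A,\lambda)$ and $A':=\{i:d_i\ge1/2\}$. Then $\operatorname{card}(A')\ge m/2$. Moreover, $K_{A'}\subset E+T$ for a subspace $E$ and a bounded set $T$ satisfying*

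$$\sqrt{\operatorname{card}(A')\dim E}+W(T)\le2\lambda m+4\omega(Z).$$

Proof. The first claim follows from (2.7). Let $D:=\operatorname{diag}(d)$. Define a matrix $U$ by $U_i:=e_i-Z_i/d_i$ if $d_i>0$, and $U_i:=0$ otherwise. By (2.6), $Z=D(I-U)$ and $\sum_i|U_i|^2\le\lambda^2m$.

At most $4\lambda^2m$ singular values of $U$ exceed $1/2$. We can therefore write $U^T=U'+U''$, where $U'$ has rank at most $4\lambda^2m$ and $\|U''\|\le1/2$. The identity $Z^T=(I-U'-U'')D$ yields

$$Dx=(I-U'')^{-1}\big(U'Dx+Z^Tx\big),\qquad x\in\mathbb R^n.$$

Let $H$ be the map $(I-U'')^{-1}$ followed by $y\mapsto(y_i/d_i)_{i\in A'}$. Then $\|H\|\le4$, and the restriction of $x$ to $A'$ equals $HU'Dx+HZ^Tx$. Take for $E$ the range of $HU'$, and put $T:=HZ^TK$. Then $\dim E\le4\lambda^2m$, and $W(T)\le4\omega(Z)$ by (b). □

**2.5. Lemma.** *If $\lambda m\ge4\Gamma(K)$, there is a pair $(d,Z)\in\mathcal D(A,\lambda)$ with $\omega(Z)\le\kappa\Gamma(K)$. If $\lambda=1$, the set $\mathcal D(A,\lambda)$ always contains the pair given by $d_i=1$ on $A$ and $Z=0$.*

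Proof. The second claim is immediate. For the first, let $\mathcal M$ be the closure of the set of matrices $\kappa^{-1}\mathbb EF(g)g^T$, where $F$ ranges over the measurable maps into $K$. This set is compact and convex. By (2.2), every $M\in\mathcal M$ satisfies $\mathbb E\|Mg\|_K^2\le1$. Choosing $F(g)$ to maximize $\langle x,Zg\rangle$ over $x\in K$ shows that

$$\kappa^{-1}\omega(Z)=\max_{M\in\mathcal M}\sum_i\langle M_i,Z_i\rangle .$$

Consider the problem

$$v:=\min\Big[\kappa^{-1}\omega(Z)+\lambda\sum_{i\in A}(1-d_i)\Big],$$

where $d\in[0,1]^n$ and $(d,Z)$ is subject to (2.6) only. This feasible set is compact and convex, so the minimax theorem lets us exchange the minimum with the maximum over $M$.

For fixed $M$ and $d_i$, the least value of $\langle M_i,Z_i\rangle$ is $d_i(M_{ii}-\lambda|M_i|)$. Minimizing next over $d_i\in[0,1]$, we obtain

$$v=\max_{M\in\mathcal M}\sum_{i\in A}\min\{M_{ii}-\lambda|M_i|,\ \lambda\}.$$

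If the $i$th term is positive, then $\lambda<M_{ii}/|M_i|$, so the term is at most

$$\min\Big\{M_{ii},\frac{M_{ii}}{|M_i|}\Big\}=\frac{M_{ii}}{|M_i|\vee1}.$$

Thus $v\le\Gamma(K)$. A minimizer therefore satisfies $\omega(Z)\le\kappa\Gamma(K)$ and $\sum_{i\in A}(1-d_i)\le\Gamma(K)/\lambda\le m/4$. □

Proof of Theorem 2.1. For any partition, $R(\varphi(K))\le\sum_jR(\varphi(K_{A_j}))$. Hence Lemmas 2.2 and 2.3 give (2.3).

For (2.4), we may assume $K\ne\{0\}$. Then $\Gamma:=\Gamma(K)>0$, as is seen by taking $M=xe_i^T$ with $x\in K$ and $x_i>0$. Start with $A=\{1,\dots,n\}$. As long as $m=\operatorname{card}(A)$ exceeds $4\Gamma$, apply Lemmas 2.5 and 2.4 with $\lambda=4\Gamma/m$, make $A'$ a group of the partition, and remove it from $A$.

Each such group contributes at most $8\Gamma+4\kappa\Gamma$ to the sum defining $\Lambda(K)$. Each step at least halves $A$, so there are at most $1+\log_2(n/(\Gamma\vee1))$ steps. The remaining points, at most $4\Gamma$ of them, form the last group. For it we take $E=\mathbb R^A$ and $T=\{0\}$, which contributes at most $4\Gamma$. □

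The theorem says that, up to logarithmic factors, the penalty of a symmetric convex class can be small for only two reasons: low dimension and small width. One must, however, allow different parts of the sample to use them in different proportions.

For kernel machines this takes an explicit form. Let $\mathcal F$ be the ball of radius $1/\delta$ in a reproducing kernel Hilbert space. Let $\mu_1(A)\ge\mu_2(A)\ge\dots$ be the eigenvalues of the Gram matrix of the points $X_i$, $i\in A$. Put

$$\Lambda_n:=\frac1n\min_{\{A_j\},\{k_j\}}\sum_j\Big[\sqrt{k_j\operatorname{card}(A_j)}+\frac1\delta\Big(\sum_{l>k_j}\mu_l(A_j)\Big)^{1/2}\Big],$$

where the minimum is over partitions of the sample and integers $k_j\ge0$.

**2.6. Corollary.** *For this class and every sample, $c\Lambda_n/\log(en)\le R_n(\mathcal F)\le C\Lambda_n$.*

Proof. Fix $A$ and $E$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. By (b), the best choice of $T$ is $\Pi K_A$. By (c), $W(\Pi K_A)$ is equivalent to $\delta^{-1}(\operatorname{tr}\Pi G)^{1/2}$, where $G$ is the Gram matrix on $A$. Among subspaces of a given dimension, the trace is smallest for a leading eigenspace. So $n\Lambda_n$ is equivalent to $\Lambda(K)$, and Theorem 2.1 applies with $\kappa=1$. □

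**3. An iterative algorithm for the penalty and its limits.** The proof of Theorem 2.1 becomes an algorithm once $\omega$ is replaced by a sample average. Suppose that we are given a number $B\ge2$ with $K\subset[-B,B]^n$, and a routine that maximizes any linear functional over $K$. We count calls to the routine, operations on real numbers and Gaussian draws. Finite precision is discussed after the proof of Theorem 3.1.

Fix a confidence parameter $t>0$. Draw independent standard Gaussian vectors $g^{(1)},\dots,g^{(q)}$, where $q:=\lceil C_2(n^2+t^2)\rceil$ and $C_2$ is a sufficiently large universal constant. Put

$$\hat\omega(Z):=q^{-1}\sum_{s=1}^q\sup_{x\in K}\langle x,Zg^{(s)}\rangle .$$

Starting with $A=\{1,\dots,n\}$, repeat the following steps until $A$ is empty.

(i) Let $m=\operatorname{card}(A)$. For each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda m\ge1$, minimize $\hat\omega(Z)$ over $\mathcal D(A,\lambda)$ up to an additive error of 1.

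(ii) Keep the solution with the smallest value of $\lambda m+\hat\omega(Z)$. Call this value the *cost* of the iteration.

(iii) Remove from $A$ all $i$ with $d_i\ge1/2$.

The output $\hat R$ is the sum of the costs, multiplied by $8C_1/n$. The algorithm uses neither the labels nor the value of $\kappa$.

Example 3.1. For a ball in a reproducing kernel Hilbert space, the routine is an explicit formula involving the Gram matrix, and $\kappa=1$.

Example 3.2. For linear rules with an $\ell_p$ or Schatten $p$-norm constraint, the routine is given by the equality case of Hölder's inequality. If $1<p<\infty$, then $\kappa$ is bounded independently of $n$ and of the dimension.

Example 3.3. For voting classifiers, $\mathcal F$ is a multiple of the convex hull of a symmetric base class. The routine is exact minimization of the weighted error over the base class. This is tractable for decision stumps and for explicitly listed classes.

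Example 3.4. Consider the networks $\sum_la_l\tanh(f_l)$ with $\sum_l|a_l|\le1$ and $f_l\in\mathcal F$. The Rademacher average of their outputs is $n^{-1}R(\tanh(K))$, so the next theorem applies to it as well.

**3.1. Theorem.** *Let $K\subset[-B,B]^n$ be compact, convex and symmetric. The algorithm can be carried out with a number of operations and calls to the routine that is polynomial in $n$, $\log B$ and $t$. With probability at least $1-e^{-2t^2}$, the following holds for every admissible $\varphi$. If $\rho:=n^{-1}R(\varphi(K))$ and $\bar\rho:=\rho\vee n^{-1}$, then*

$$\rho\le\hat R\le C\kappa(K)\,\bar\rho\,\log(e/\bar\rho).$$

In view of (2.1), this proves (1.3).

We turn to structural risk minimization. Let $\mathcal F_1,\dots,\mathcal F_p$ be symmetric convex classes, and let $\kappa_s$ bound the K-convexity constant of $\mathcal F_s$ on all samples of size $n$. For given $t_s>0$, let $\hat R_s$ be the output of the algorithm for $\mathcal F_s$ with $t=t_s$. Define

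$$\mathcal E(s):=4\hat R_s+\frac{5t_s}{\sqrt n}.$$

Let $\hat f_s\in\mathcal F_s$ be arbitrary data dependent candidates, for instance the results of a heuristic search. Let $\hat s$ minimize $Q_n(\hat f_s)+\mathcal E(s)$.

**3.2. Theorem.** *For every distribution of $(X,Y)$, with probability at least $1-4\sum_se^{-2t_s^2}$, we have $\Delta_n(\mathcal F_s)\le\mathcal E(s)$ for all $s$, and*

$$Q(\hat f_{\hat s})\le\min_s\big[Q_n(\hat f_s)+\mathcal E(s)\big]\le\min_s\Big[Q(\hat f_s)+C\kappa_s\log(en)\Big(\mathbb E\Delta_n(\mathcal F_s)+\frac{t_s+1}{\sqrt n}\Big)\Big].$$

The middle expression is a confidence bound that can be computed in polynomial time. It remains valid however inaccurate the search for the candidates was. The last expression shows that it is as good as the bound based on the ideal penalties, apart from the factor $C\kappa_s\log(en)$ and the usual terms of order $n^{-1/2}$.

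The logarithm in Theorem 3.1 comes from halving the sample repeatedly, and it may look like an artifact of the method. The next theorem shows that almost all of it is necessary.

**3.3. Theorem.** *Fix $0<\varepsilon<1$. Consider samples of integer vectors $X_1,\dots,X_n$ of norm at most $n^6$, with all labels equal to 1, and the class $\mathcal F=\{\langle w,\cdot\rangle:|w|\le1\}$. Suppose that a randomized polynomial time algorithm returns, with probability at least $2/3$, a number between $R_n(\mathcal F)$ and $(\log n)^{1-\varepsilon}R_n(\mathcal F)$ on every sufficiently large such sample with $R_n(\mathcal F)\ge n^{-1/2}$. Then $\mathrm{NP}\subset\mathrm{BPP}$.*

Finally, Theorem 3.1 needs both the randomness of the signs and the symmetry of the class.

**3.4. Proposition.** *For every $\varepsilon>0$, each of the following quantities is NP-hard to approximate within a factor $n^{1-\varepsilon}$, where $K\subset[-3,3]^n$ is a polytope given by linear inequalities:*

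*(i) $\sup_{x\in K}\langle y,\tau(x)\rangle$, for symmetric $K$ and a given $y\in\{-1,1\}^n$;*

*(ii) $R(\tau(K))$, for $K$ not necessarily symmetric.*

**4. Proofs of the guarantees for the algorithm.** We first check that one Gaussian sample serves for all the iterations. The argument is the standard empirical method for norms.

**4.1. Lemma.** *With probability at least $1-e^{-2t^2}$, we have $\omega(Z)/2\le\hat\omega(Z)\le2\omega(Z)$ for all $Z\in\mathbb R^{n\times n}$.*

Proof. If $\omega(Z)=0$, then $Z^TK=\{0\}$ and $\hat\omega(Z)=0$. So both seminorms pass to a quotient space of dimension at most $n^2$, on which $\omega$ is a norm.

Let $\omega(Z)=1$. By symmetry, $\sup_{x\in K}|Z^Tx|\le\sqrt{\pi/2}$. Hence $\hat\omega(Z)$ is a $\sqrt{\pi/(2q)}$-Lipschitz function of the Gaussian sample, and Gaussian concentration gives

$$\mathbb P\{|\hat\omega(Z)-1|>1/4\}\le2e^{-q/(16\pi)} .$$

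The unit sphere of $\omega$ has a $1/8$-net with at most $17^{n^2}$ points. If $C_2$ is large enough, then with the required probability $3/4\le\hat\omega\le5/4$ on the net. On this event, the maximum $h$ of $\hat\omega$ on the sphere satisfies $h\le5/4+h/8$, so $h\le10/7$. The minimum is then at least $3/4-h/8>1/2$. □

Proof of Theorem 3.1. We work on the event of Lemma 4.1.

*Running time.* By Lemma 2.4, each iteration at least halves $A$. So $O(\log^2(en))$ convex programs are solved.

In the variables $(d_i,Z_i)_{i\in A}$, the set $\mathcal D(A,\lambda)$ is described by explicit convex constraints. It lies in a ball of radius $3\sqrt n$, and it contains the ball of radius $\lambda/8\ge1/(8n)$ about the point $d_i=7/8$, $Z_i=7e_i/8$. On this set,

$$0\le\hat\omega(Z)\le2\omega(Z)\le2B\sum_i|Z_i|\le4Bn .$$

The value and a subgradient of $\hat\omega$ are obtained from $q$ calls to the routine. The ellipsoid method (Grötschel, Lovász and Schrijver (1988)) therefore reaches additive accuracy 1 within a number of steps that is polynomial in $n$ and $\log B$. This number can be fixed in advance.

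*Validity.* The sets removed in step (iii) form a partition. By Lemma 2.4, each of them contributes at most $2\lambda m+8\hat\omega(Z)$ to the sum defining $\Lambda(K)$. This is at most 8 times the cost of the iteration. Hence (2.3) gives $\rho\le C_1\Lambda(K)/n\le\hat R$.

*Accuracy.* Put $\bar\Gamma:=\Gamma(K)\vee1$. If $m>8\bar\Gamma$, one of the values of $\lambda$ in step (i) satisfies $4\bar\Gamma\le\lambda m\le8\bar\Gamma$. By Lemma 2.5, the cost is then at most

$$8\bar\Gamma+2\kappa\Gamma(K)+1\le11\kappa\bar\Gamma.$$

There are at most $\log_2(n/\bar\Gamma)$ such iterations.

If $m\le8\bar\Gamma$, the choice $\lambda=1$ shows that the cost is at most $m+1\le2m$. These iterations cost at most $32\bar\Gamma$ in total. Thus

$$n\hat R\le C\kappa\bar\Gamma\log(en/\bar\Gamma).$$

By (2.3), $\bar\Gamma\le Cn\bar\rho$. If $\bar\Gamma\le n\bar\rho$, the claim follows because $u\log(en/u)$ increases on $(0,n]$. Otherwise it follows from $\log(en/\bar\Gamma)\le\log(e/\bar\rho)$. □

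Every cost is at least 1, so an additional error of 1 in evaluating $\hat\omega$ on the feasible set affects only the constants. It is therefore enough to know the Gaussian vectors and the answers of the routine to polynomially many binary digits. For ellipsoids and polytopes with rational data, the algorithm thus runs in randomized polynomial time in the usual sense, which is the model of Theorem 3.3.

Proof of Theorem 3.2. Changing one observation changes each of $\Delta_n(\mathcal F_s)$ and $R_n(\mathcal F_s)$ by at most $1/n$. Apply the bounded difference inequality, and apply Theorem 3.1 conditionally on the data. With probability at least $1-4\sum_se^{-2t_s^2}$, for all $s$ the bound (1.3) holds for $\hat R_s$, and

$$\Delta_n(\mathcal F_s)\le\mathbb E\Delta_n(\mathcal F_s)+\frac{t_s}{\sqrt n},\qquad |R_n(\mathcal F_s)-\mathbb ER_n(\mathcal F_s)|\le\frac{t_s}{\sqrt n}.$$

On this event, (1.1) gives

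$$\Delta_n(\mathcal F_s)\le4R_n(\mathcal F_s)+\frac{5t_s}{\sqrt n}\le\mathcal E(s)\le C\kappa_s\log(en)\Big(\mathbb E\Delta_n(\mathcal F_s)+\frac{t_s+1}{\sqrt n}\Big).$$

It remains to note that, for every $s$,

$$Q(\hat f_{\hat s})\le Q_n(\hat f_{\hat s})+\mathcal E(\hat s)\le Q_n(\hat f_s)+\mathcal E(s)\le Q(\hat f_s)+2\mathcal E(s).\qquad\square$$

**5. Proofs of the hardness results.** Let $\alpha(G)$ denote the largest size of an independent set in a graph $G$. To prove Theorem 3.3, we encode a graph in a sample with many scales. Each vertex offers the same gain at every scale. Using a vertex at one scale saturates the loss on the points of its neighbours at all finer scales. As a result, the vertices that gain more than once form an independent set.

Let $G$ have $N$ vertices, let $L\ge2$ be an integer, and put $b:=L^2$ and $\Omega:=b^L$. A *block* is a pair $(j,v)$, where $j\in\{1,\dots,L\}$ is its level and $v$ is a vertex. The block $(j,v)$ consists of $b^j$ *cells*, and each of these cells holds $b^{2(L-j)}$ identical sample points.

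Level $j$ thus has $n_j:=Nb^{2L-j}$ points, and $n:=\sum_jn_j\le N\Omega^2$. The number $P_j$ of cells at levels less than $j$ is at most $2Nb^{j-1}$. Hence

$$\sum_{j=1}^L\sqrt{P_jn_j}\le\sqrt2\,N\Omega . \tag{5.1}$$

For a cell $p$ in a block $(j',u)$ and a cell $a$ in a block $(j,v)$, write $p\to a$ if $j'<j$ and $u$ is adjacent to $v$. For each such pair, draw $\beta_{ap}$ independently and uniformly from $\{1,\dots,n^4\}$. The sample lies in a Euclidean space with one coordinate for each cell. The points of the cell $a$ are equal to

$$n\Big(e_a+\sum_{p\to a}\beta_{ap}e_p\Big).$$

These are integer vectors of norm at most $n^6$. After rescaling the parameter, $K$ consists of the vectors whose value on the cell $a$ is

$$w_a+o_a(w),\qquad o_a(w):=\sum_{p\to a}\beta_{ap}w_p,\qquad |w|\le n .$$

**5.1. Lemma.** *For every choice of the coefficients,*

$$R(\tau(K))\ge c\,\Omega\max\{N,\ L\alpha(G)\}.$$

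*If $n$ is sufficiently large, then with probability at least $1-3L/n^2$,*

$$R(\tau(K))\le C\,\Omega\,\big(N+L\alpha(G)\big).$$

Proof. Let $\xi_a$ be the sum of the random signs in the cell $a$. Let $\zeta_{j,v}$ be the sum of $|\xi_a|$ over the cells of the block $(j,v)$. Then

$$c\,\Omega\le\mathbb E\zeta_{j,v}\le\Omega,\qquad\operatorname{Var}\zeta_{j,v}\le b^{2L-j}\le(\Omega/L)^2. \tag{5.2}$$

For the lower bound, select either all blocks of level 1, or all blocks whose vertex lies in a given independent set. Put $w_a:=\operatorname{sign}\xi_a$ in the selected blocks and $w_a:=0$ elsewhere. In a selected block $o_a(w)=0$, so the block contributes $\zeta_{j,v}$. On any other cell $a$, the value is independent of $\xi_a$, and its contribution has mean zero. The lower bound now follows from (5.2).

For the upper bound we need some terminology. Given $w$ with $|w|\le n$, we say that:

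- a block is *used* if $|w_a|>1/L$ for one of its cells;
- the block $(j,v)$ is *covered* if some block $(j',u)$ is used, with $j'<j$ and $u$ adjacent to $v$;
- a block is *free* if it is used and not covered;
- a cell $a$ is *exceptional* if its block is covered and $|o_a(w)|\le n+1$.

*Step 1: there are at most $N+L\alpha(G)$ free blocks.* Suppose that $v$ has free blocks at levels $j_1<j_2$, and that a neighbour $u$ has free blocks at levels $l_1<l_2$. Since $(l_1,u)$ is used and $(j_2,v)$ is not covered, $l_1\ge j_2$. In the same way, $j_1\ge l_2$. This gives $j_1\ge l_2>l_1\ge j_2>j_1$, which is impossible. So the vertices with two or more free blocks form an independent set, and the count follows.

*Step 2: with probability at least $1-3L/n^2$, for all $w$ and $j$ there are at most $8P_j$ exceptional cells at level $j$.* There are none at level 1, so fix $j\ge2$. Round the $P_j$ coordinates of $w$ at levels less than $j$ to multiples of $n^{-5}$. The resulting vector $w'$ takes at most $(3n^6)^{P_j}$ values. Rounding changes each $o_a$ at level $j$ by at most 1. Hence an exceptional cell $a$ of level $j$ satisfies

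$$|o_a(w')|\le n+2\qquad\text{and}\qquad|w'_p|>\frac1{2L}\ \text{ for some }p\to a. \tag{5.3}$$

Fix $w'$, a cell $a$, and a cell $p$ as in the second condition. Given the other coefficients, at most $4L(n+2)+1\le n^2$ values of $\beta_{ap}$ satisfy the first condition. So (5.3) has probability at most $n^{-2}$, and these events are independent for different cells $a$.

There are at most $n$ cells. The probability that (5.3) holds for $8P_j$ cells, for some $w'$, is therefore at most

$$(3n^6)^{P_j}\,n^{8P_j}\,n^{-16P_j}\le3n^{-2}.$$

A union bound over $j$ completes this step.

*Step 3: the estimate.* Fix coefficients for which the conclusion of Step 2 holds, and write

$$\tau(w_a+o_a(w))=\tau(o_a(w))+\eta_a(w).$$

We always have $|\eta_a|\le2$. In a block that is not used, $|\eta_a|\le1/L$. On a nonexceptional cell of a covered block, $|o_a(w)|>|w_a|+1$, so $\eta_a=0$. Every other cell is exceptional or lies in a free block. Therefore

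$$\sum_a\xi_a\tau(w_a+o_a(w))\le\sum_a\xi_a\tau(o_a(w))+\frac1L\sum_a|\xi_a|+2\sum_{a\text{ exceptional}}|\xi_a|+2\sum_{(j,v)\text{ free}}\zeta_{j,v}.$$

We bound the expected supremum over $w$ of each of the four terms.

On the $n_j$ points of level $j$, the vectors $o(w)$ lie in a subspace of dimension at most $P_j$. By Lemma 2.2 and (5.1), the first term contributes at most $CN\Omega$.

By (5.2), the second term contributes at most $N\Omega$.

The sum of $\xi_a^2$ over the cells of level $j$ has mean $n_j$. By Step 2, the Cauchy–Schwarz inequality and (5.1), the third term contributes at most $2\sum_j\sqrt{8P_jn_j}\le8N\Omega$.

By Step 1 and (5.2), the fourth term contributes at most

$$2\big(N+L\alpha(G)\big)\Omega+2\sum_{j,v}\mathbb E|\zeta_{j,v}-\mathbb E\zeta_{j,v}|\le2\big(N+L\alpha(G)\big)\Omega+2N\Omega .$$

Adding the four bounds proves the lemma. □

Proof of Theorem 3.3. We use the following consequence of the 2-to-2 games theorem (Khot, Minzer and Safra (2017, 2023), Dinur, Khot, Kindler, Minzer and Safra (2018)). For every fixed $\gamma>0$, given a graph $G_0$ on $\nu$ vertices, it is NP-hard to distinguish the case $\alpha(G_0)\ge\nu/4$ from the case $\alpha(G_0)\le\gamma\nu$, provided $\gamma<1/4$. Take $\gamma:=4^{-2/\varepsilon}$, assume that $\nu$ is large, and put

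$$L:=\Big\lfloor\frac{\log\nu}{\log\log\nu}\Big\rfloor,\qquad h:=\Big\lceil\frac{\log L}{\log(1/\gamma)}\Big\rceil,\qquad N:=L\nu .$$

Then $\gamma^h\le1/L$ and $4^{-h}\ge L^{-\varepsilon/2}/4$.

We first enlarge the gap by the random graph product of Berman and Schnitger (1992). The vertices of $G$ are $N$ independent uniform $h$-tuples of vertices of $G_0$, with repeated tuples treated as distinct vertices. Two of them are adjacent if their union contains an edge of $G_0$.

Suppose that $\alpha(G_0)\ge\nu/4$. The tuples contained in a fixed largest independent set of $G_0$ are pairwise nonadjacent. Their number is binomial with mean at least $NL^{-\varepsilon/2}/4$. So $\alpha(G)\ge NL^{-\varepsilon/2}/8$ with probability tending to 1.

Suppose instead that $\alpha(G_0)\le\gamma\nu$. Any two or more pairwise nonadjacent tuples lie in a common independent set of $G_0$. For each of the at most $2^\nu$ such sets, the number of tuples it contains is binomial with mean at most $\nu$. This number exceeds $6\nu$ with probability at most $2^{-6\nu}$. So $\alpha(G)\le6N/L$ with probability tending to 1.

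Now construct the sample from $G$ and $L$. Since $L^L\le\nu$, we have $n\le NL^{4L}\le\nu^6$, and the construction takes polynomial time. By (a), (2.1) and the symmetry of $K$,

$$\tfrac12R(\tau(K))\le nR_n(\mathcal F)\le R(\tau(K)).$$

Lemma 5.1 shows that $nR_n(\mathcal F)\ge cN\Omega\ge\sqrt n$ in both cases. It also shows that, with probability tending to 1,

$$nR_n(\mathcal F)\ge cL^{1-\varepsilon/2}N\Omega\quad\text{in the first case},\qquad nR_n(\mathcal F)\le CN\Omega\quad\text{in the second}.$$

For large $\nu$, the ratio of these two thresholds exceeds $(6\log\nu)^{1-\varepsilon}\ge(\log n)^{1-\varepsilon}$. The assumed algorithm therefore distinguishes the two cases with probability at least $2/3-o(1)$. Hence $\mathrm{NP}\subset\mathrm{BPP}$. □

Proof of Proposition 3.4. For every $\varepsilon>0$, it is NP-hard to approximate $\alpha(G)$ within $N^{1-\varepsilon}$ on graphs with $N$ vertices (Håstad (1999), Zuckerman (2007)). It suffices to express $\alpha(G)$, up to a factor 2, by each of the two quantities with $n\le3N$.

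(i) Let $K$ consist of the vectors $(w/2,w/2,w)$, where $w\in[-2,2]^N$ and $|w_u|+|w_v|\le2$ for every edge $uv$. Give the three groups of coordinates the signs $+$, $+$ and $-$. The objective is then $\sum_v(w_v-\tau(w_v))$. Each term is at most 1, and it is positive only if $w_v>1$. Such vertices form an independent set. Taking $w$ to be twice the indicator of a largest independent set, we see that the supremum equals $\alpha(G)$.

(ii) Let $K:=\{x\in[-3,1]^N:x_u+x_v\le-2\text{ for every edge }uv\}$. For $x\in K$, the vector with coordinates $\tau(x_v)+1$ takes values in $[0,2]$ and is supported on an independent set. Twice the indicator of any independent set arises in this way. Since $R$ is invariant under translations, $R(\tau(K))=2\,\mathbb E\alpha(G_+)$, where $G_+$ is the subgraph induced by $\{v:r_v=1\}$. This number lies between $\alpha(G)$ and $2\alpha(G)$. □
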